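# Block-Jacobi methods with pivot-row steps and the price of quadratic convergence in noisy joint matrix diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-Jacobi methods for the non-unitary joint diagonalization of $n\ge3$ real symmetric $m\times m$ matrices, $m\ge 3$, converge quadratically on exactly diagonalizable data, but are observed to converge linearly under noise. We ask whether a different step rule or cost function can prevent this. We consider all real analytic rules that use only the current iterate and the two pivot rows of the transformed matrices, and that converge quadratically on exact data for every cyclic ordering. Suppose that, for one ordering, such a rule converges quadratically for all data near an exact problem with a locally unique solution. We prove that its limit is then the generalized eigenvector matrix of two fixed linear combinations of the data. For Newton steps on a cost function, R-superlinear convergence already forces this. For orthonormal vectors of diagonal entries and white noise, such a limit has at least $m(m+1)/6$ times the first-order mean squared error of the off-norm minimizer, and this factor is sharp.

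**Keywords:** Jacobi algorithms, local convergence properties, joint diagonalization, matrix pencils, signal separation.

## 1 Introduction

Jacobi's method [1] diagonalizes a symmetric matrix by working on two rows and columns at a time, and for simple eigenvalues it converges locally quadratically. Its descendants for the joint matrix diagonalization (JMD) problem, such as [2, 3, 4], are standard tools in blind source separation.

Kleinsteuber and Shen [5], building on Hüper [6], proved that a block-Jacobi method with Newton steps converges locally quadratically if its search spaces are orthogonal with respect to the Hessian. For non-unitary JMD with the off-norm cost, this holds on exactly diagonalizable data [4]. Their experiment suggests that the convergence becomes linear once noise is added. Ablin, Cardoso and Gramfort [7] report the same for Pham's algorithm. In the unitary case, Usevich, Li and Comon [8] proved local linear convergence of a gradient-based Jacobi method. These results concern particular algorithms. They leave open whether a better step rule or diagonality measure would retain quadratic convergence under noise.

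There is one trivial way to retain it: diagonalize a fixed pencil, that is, two linear combinations of the matrices, and ignore the rest. Pencils can be much worse conditioned than the full problem, as Beltrán, Breiding and Vannieuwenhoven [9] showed for tensor decompositions. He and Kressner [10] bound the error of random pencils and recommend refining the result by optimization.

In this work we show that the trivial way is the only one, among analytic rules that read just the iterate and the pivot rows and that converge quadratically on exact data for every ordering (Theorem 2). To our knowledge, no result covering all such rules was known. We then quantify the loss of accuracy (Corollary 2). Finally, for $m\geq5$, $n\geq4$ and data in general position, we determine the best order of the contraction factor at least-squares accuracy when a rule may also read all diagonal entries (Theorem 3).

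## 2 Block-Jacobi-type methods with general step rules

We use the setting of [5]. Let $M$ be a smooth manifold of dimension $\ell$. Let $\mu_x\colon\mathbb R^\ell\to M$ be local parametrizations that depend smoothly on $x$ and satisfy $\mu_x(0)=x$, and let $\mathbb R^\ell=V_1\oplus\dots\oplus V_N$. A *step rule* is a family of smooth maps $t_i\colon M\to V_i$, defined near a point $x^*$ at which they all vanish.

**Algorithm 1** *Block-Jacobi sweep with a step rule*

```
INPUT: initial point x(0) in M and maps t_1, ..., t_N
FOR i = 1, ..., N DO
    STEP 1. Evaluate t := t_i(x(i-1)).
    STEP 2. Set x(i) := mu_{x(i-1)}(t).
```

### 2.1 The derivative of a sweep

Define the block matrix $J$ by $\sum_i t_i(\mu_{x^*}(z))=-Jz+O(\|z\|^2)$, and let $L$ be its strictly lower block triangular part. In the chart $\mu_{x^*}$, the derivative of the $i$-th step subtracts $(Jz)_i$ from the $i$-th block of $z$. Hence the derivative $S$ of the sweep at $x^*$ satisfies

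$$(I+L)S=I+L-J,\qquad \det(I-S)=\det J. \tag{1}$$

As in [5], the method is *locally quadratically convergent* if the sweep $s$ satisfies $\|s(x)-x^*\|=O(\|x-x^*\|^2)$. This is equivalent to $S=0$. By (1), it holds for every ordering of the blocks if and only if $J=I$.

### 2.2 Newton steps

Let $x^*$ be a local minimum of a smooth function $f$ such that $f\circ\mu_{x^*}$ has a positive definite Hessian $H$ at $0$. Let $H_0$ be the block diagonal part of $H$. The *Newton rule* of [5] takes one Newton step for $f\circ\mu_x|_{V_i}$ from $0$. The gradient of this function at $x=\mu_{x^*}(z)$ is $(Hz)_i+O(\|z\|^2)$, so $J=H_0^{-1}H$.

The method is *R-superlinearly convergent* if every sequence of sweeps converging to $x^*$ satisfies $\|x_k-x^*\|^{1/k}\to0$. We write $\rho$ for the spectral radius.

**Theorem 1.** *For the Newton rule,*

$$\rho(S)\ \ge\ 1-\left(\frac{\det H}{\det H_0}\right)^{1/\ell}. \tag{2}$$

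*The method is R-superlinearly convergent if and only if $H=H_0$, that is, $J=I$.*

*Proof.* The matrix $S$ is a product of $H$-orthogonal projections whose ranges intersect trivially, so $\rho(S)<1$. By (1), $\det J=\det(I-S)\ge(1-\rho(S))^\ell$, which is (2).

For a smooth iteration with $\rho(S)<1$, the supremum of $\limsup_k\|x_k-x^*\|^{1/k}$ over all sequences of iterates converging to $x^*$ equals $\rho(S)$ [11, 10.1.4]. R-superlinear convergence therefore gives $\det J\ge1$. The matrix $J$ is diagonalizable, with positive eigenvalues whose sum is $\ell$. The inequality of arithmetic and geometric means now forces $J=I$. The converse follows from (1). ∎

*Remark 1.* The sufficiency of $H=H_0$ is [5, Theorem 2], and its necessity for quadratic convergence is stated in [5, Remark 1]. The determinant argument adds that superlinear convergence cannot arise over several sweeps either.

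## 3 Non-unitary joint diagonalization with noise

### 3.1 Pivot rules and pencils

Let $m,n\ge3$, and let $C=(C_1,\dots,C_n)$ be real symmetric $m\times m$ matrices. For invertible $X=[x_1,\dots,x_m]$ put

$$y_{ab}=y_{ba}:=(x_a^\top C_ix_b)_{i=1}^n\in\mathbb R^n,\qquad \lambda_a:=y_{aa},\qquad R:=(y_{ab})_{a<b}.$$

Thus $X$ is a joint diagonalizer if and only if $R=0$.

The oblique manifold $\mathcal{OB}(m)$ consists of the invertible matrices with unit columns. For $Z$ with zero diagonal, $\mu_X(Z)$ is $X(I+Z)$ with its columns normalized. The search space $V_{ab}\cong\mathbb R^2$ of the unordered pair $ab$ has the coordinates $(z_{ab},z_{ba})$. A sweep visits each pair once in a fixed order. We write $ab\prec cd$ if $ab$ comes before $cd$.

Fix $C^0$ with a joint diagonalizer $X^0\in\mathcal{OB}(m)$ whose vectors $\lambda_a^0$ are pairwise linearly independent. This is the usual condition for the diagonalizer to be locally unique. **All statements below are local near $(X^0,C^0)$.** We call $C$ *exact* if it has a joint diagonalizer near $X^0$, and we write $\delta=\delta(C)$ for the distance from $C$ to the exact data.

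**Definition 1.** A *pivot rule* is a step rule $t_{ab}=-g_{ab}(X,C)$, smooth in $(X,C)$, such that $g_{ab}$ depends on $C$ only through the vectors $C_ix_a$ and $C_ix_b$. Equivalently, $g_{ab}$ is a function of $X$ and of the pivot rows $(y_{ac},y_{bc})_{c=1}^m$. The rule is *consistent* if, for all exact $C$ with diagonalizer $X^*$,

$$g_{ab}(\mu_{X^*}(Z),C)=(z_{ab},z_{ba})^\top+O(\|Z\|^2).$$

By Section 2.1, consistency says that exact diagonalizers are fixed by every step and attract quadratically for every ordering. The rule need not come from a cost function. It may differ from pair to pair and may depend arbitrarily on $X$.

For a consistent rule, the implicit function theorem gives a unique common zero $\widehat X(C)$ of the $g_{ab}$ near $X^0$. The derivative $S(C)$ of the sweep at this point is $O(\delta)$, so $\widehat X(C)$ is the local limit of the method.

At $\widehat X(C)$, the norm $\|R\|$ is comparable to $\delta$. Indeed, $R(\widehat X(C),C)$ is smooth and vanishes on exact data, while replacing $R$ by $0$ produces exact data.

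Let $P\in\mathbb R^{2\times n}$ be such that the $P\lambda_a^0$ are pairwise linearly independent. The *pencil solution* $X_P(C)\in\mathcal{OB}(m)$ is the unique matrix near $X^0$ that diagonalizes both $\sum_iP_{1i}C_i$ and $\sum_iP_{2i}C_i$. It is the limit of the rule

$$g_{ab}=[P\lambda_a,P\lambda_b]^{-1}Py_{ab}. \tag{3}$$

Where all $Py_{ab}$ with $a\neq b$ vanish, the derivative of $Py_{ab}$ in the direction $Z$ is $z_{ab}P\lambda_a+z_{ba}P\lambda_b$. So (3) has $J=I$, and it converges quadratically for all $C$ near $C^0$. Our main result is the converse.

**Theorem 2.** *Let $m,n\geq 3$, and fix a consistent pivot rule and an ordering.*

1. *If $S(C)=O(\delta^{k+1})$ near $C^0$ for some integer $k\ge1$, then there is a constant matrix $P$ with $\widehat X(C)-X_P(C)=O(\delta^{k+1})$.*
2. *If the rule is real analytic and locally quadratically convergent for every $C$ near $C^0$, then there is a constant matrix $P$ with $\widehat X(C)=X_P(C)$ for every $C$ near $C^0$.*

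**Corollary 1.** *Let $f(X,C)$ be a real analytic cost function for which exact diagonalizers are local minima with non-degenerate Hessian, and whose Newton rule is a pivot rule. If the block-Jacobi method converges R-superlinearly to the local minimizer for every $C$ near $C^0$, then this minimizer is $X_P(C)$ for a constant $P$.*

*Proof.* Theorem 1 gives $J=I$ for every $C$. So the rule is consistent, and Theorem 2 applies. ∎

The Newton rule is a pivot rule for every cost of the form $\sum_{a\le b}\varphi_{ab}(y_{ab})+\psi(X)+\chi(C)$. This includes the off-norm, its variants with fixed weights or smooth robust losses, and Pham's log-determinant criterion [3].

### 3.2 Proof of Theorem 2

The step at $ab$ does not see $\lambda_c$ for $c\notin\{a,b\}$. Quadratic convergence therefore imposes identities that depend on $\lambda_c$ in an explicit way. The following lemma lets us continue them to $\lambda_c=0$, although the rule is defined only near $\lambda_c^0$.

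**Lemma 1.** *Let $F$ be a finite-dimensional real vector space and $\kappa\in F$. Let $T\colon\mathbb R^n\times F\to F$ be linear in its first argument and affine in its second. Suppose that a continuous function $\phi$ on a nonempty open set $\Omega\subset\mathbb R^n$ satisfies*

$$\phi(\xi)+T(\xi,\phi(\xi))=\kappa.$$

*Then $\phi$ agrees on a dense open subset of $\Omega$ with a unique rational function, again denoted by $\phi$. This function is regular at $0$, with*

$$\phi(0)=\kappa,\qquad \phi'(0)\xi=-T(\xi,\kappa).$$

*Every affine equation satisfied by all values of $\phi$ on $\Omega$ is satisfied by $\kappa$. If $\phi'(0)=0$, then $\phi\equiv\kappa$.*

*Proof.* Write $T(\xi,v)=T(\xi,\kappa)+Q(\xi)(v-\kappa)$, with $Q$ linear in $\xi$. The polynomial $\det(I+Q(\xi))$ equals $1$ at $0$. Off its zero set,

$$\phi(\xi)=\kappa-(I+Q(\xi))^{-1}T(\xi,\kappa).$$

All claims follow from this formula and the identity theorem for rational functions. ∎

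By the uniqueness, if $\phi|_\Omega$ does not depend on some parameter, then neither do $\phi(0)$ and $\phi'(0)$, even if $T$ does.

**Coordinates.** Extend $g_{ab}$ to invertible matrices near $X^0$ by first normalizing their columns. It is still a function of $X$ and the pivot rows. We use $(X,\lambda,R)$ as coordinates in place of $(X,C)$, with $X$ and each $\lambda_a$ ranging over a small ball.

Let $\partial_{ab}[v]$ be the derivative with respect to $y_{ab}$ in the direction $v$. For $c\neq a$, let $B_{ca}$ be the derivative along $t\mapsto X(I+te_ce_a^\top)$ with $(\lambda,R)$ fixed. The derivative along the same curve with $C$ fixed is

$$D_{ca}=B_{ca}+\partial_{ac}[\lambda_c]+2\,\partial_{aa}[y_{ac}]+\sum_{e\notin\{a,c\}}\partial_{ae}[y_{ce}]. \tag{4}$$

Let $\Sigma$ be the common zero set of the $g_{ab}$. On $\Sigma$, the vectors $D_{cd}g_{ab}$ are the columns of the blocks of $J$, up to ratios of column norms of $X$. By (1), the hypothesis of part 1 gives

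$$D_{cd}\,g_{ab},\ \ D_{dc}\,g_{ab}=O(\|R\|^{k+1})\quad\text{on }\Sigma,\qquad\text{whenever }ab\prec cd. \tag{5}$$

Multiplying $g_{ab}$ from the left by an invertible matrix function of $(X,\lambda_a,\lambda_b)$ changes neither $\Sigma$ nor (5). We use this freedom below.

By consistency, $g_{ab}$ vanishes at $R=0$. For $c\notin\{a,b\}$, consistency also gives $0=D_{ca}g_{ab}=\partial_{ac}[\lambda_c]g_{ab}$ at $R=0$. Since $g_{ab}$ does not depend on $\lambda_c$, which ranges over an open set, we get $\partial_{ac}g_{ab}=0$ at $R=0$. The same holds for $\partial_{bc}$. Hence

$$g_{ab}=W_{ab}(X,\lambda_a,\lambda_b)\,y_{ab}+O(\|R\|^2), \tag{6}$$

where $W_{ab}[\lambda_a,\lambda_b]$ is invertible, again by consistency.

Put $K_{ab}:=\ker W_{ab}$. For fixed $(X,\lambda)$, the set $\Sigma$ is a submanifold of the space of all $R$, with tangent space $\bigoplus K_{ab}$ at $0$.

Choose coordinates $\mathbb R^n=\mathbb R^2\times\mathbb R^{n-2}$ in which $\mathbb R^2\times0$ is complementary to every $K_{ab}$. Normalize the rule so that $W_{ab}=[I,-\Gamma_{ab}]$. Then $K_{ab}$ is the column space of $\binom{\Gamma_{ab}}{I}$.

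**Step 1: all $K_{ab}$ are equal.** Let $ab\prec ac$. Define the $2\times n$ matrix $Q(\xi)$ by $Q(\xi)v=\partial_{ac}[\xi]\partial_{bc}[v]g_{ab}$ at $R=0$. It does not depend on $\lambda_c$.

Differentiate (5) at $R=0$ along the tangent vector with $y_{bc}=v\in K_{bc}$ and all other components zero. By (4) and (6), the conditions on $D_{ca}g_{ab}$ and $D_{ac}g_{ab}$ give

$$\big(W_{ab}+Q(\lambda_c)\big)v=0,\qquad Q(\lambda_a)v=0.$$

Fix $X$ and $\lambda_b$, and regard $\Gamma_{bc}$ as a function $\phi(\lambda_c)$. With $T(\xi,\Gamma):=Q(\xi)\binom{\Gamma}{I}$, the two equations read

$$\phi(\lambda_c)+T(\lambda_c,\phi(\lambda_c))=\Gamma_{ab},\qquad T(\lambda_a,\phi(\lambda_c))=0. \tag{7}$$

Lemma 1 gives $\phi'(0)\lambda_a=-T(\lambda_a,\Gamma_{ab})=0$. Now $\phi$ does not depend on $\lambda_a$, which ranges over an open set. So $\phi'(0)=0$, and $\Gamma_{bc}=\Gamma_{ab}$.

For any three indices, name them so that $ab$ is the first of their three pairs. Then $ab\prec ac$ and $ab\prec bc$, so $\Gamma_{bc}=\Gamma_{ab}=\Gamma_{ac}$. Therefore all $\Gamma_{ab}$ equal one matrix $\Gamma$. Each index $c$ is avoided by some pair, so $\Gamma$ depends on $X$ only. Write $W=[I,-\Gamma]$ and $K=\ker W$.

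**Step 2: $K$ is constant.** Let $ab$ be the first pair of the sweep, and let $c\notin\{a,b\}$. Differentiate (5) along the tangent vector whose only nonzero component is $y_{ab}=v\in K$. With $Q_1(\xi)v:=\partial_{ac}[\xi]\partial_{ab}[v]g_{ab}$ at $R=0$, we obtain

$$(B_{ca}W)v+Q_1(\lambda_c)v=0,\qquad (B_{ac}W)v+Q_1(\lambda_a)v=0.$$

The first expression is affine in $\lambda_c$, so $(B_{ca}W)v=0$ and $Q_1(\cdot)v=0$. The second then gives $(B_{ac}W)v=0$. Hence $B_{ca}\Gamma=B_{ac}\Gamma=0$, and the same holds with $b$ in place of $a$.

These left-invariant vector fields generate the Lie algebra $\mathfrak{sl}(m)$. Moreover $\Gamma(tX)=\Gamma(X)$, because $\Sigma$ is invariant under $(X,\lambda,R)\mapsto(tX,t^2\lambda,t^2R)$. So $\Gamma$ is constant.

**Step 3: identities for the higher-order terms.** Change the coordinates of $\mathbb R^n$ so that $\Gamma=0$, and write $y_{ab}=(p_{ab},r_{ab})\in\mathbb R^2\times\mathbb R^{n-2}$. Then $g_{ab}=p_{ab}+O(\|R\|^2)$, and $\Sigma$ is a graph

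$$p=\nu(X,\lambda,r),\qquad \nu=O(\|r\|^2).$$

Suppose that $\nu=O(\|r\|^j)$ with $2\le j\le k$. Let $h_{ab}$ be the Taylor term of $\nu_{ab}$ of degree $j$ in $r$. We will show in Step 4 that all $h_{ab}$ vanish.

Let $\mathcal I$ be the ideal of smooth functions generated by the monomials of degree $j+1$ in $r$, and by the products of a coordinate of $p$ with a coordinate of $R$. Its elements are $O(\|r\|^{j+1})$ on $\Sigma$. Taylor's formula gives $g_{ab}-p_{ab}-g_{ab}|_{p=0}\in\mathcal I$, componentwise. Restricting to $\Sigma$ shows that $g_{ab}|_{p=0}=-h_{ab}+O(\|r\|^{j+1})$. Consequently

$$g_{ab}-p_{ab}+h_{ab}\in\mathcal I,$$

and $h_{ab}$ *depends only on $X$, $\lambda_a$, $\lambda_b$ and the $r_{ae}$, $r_{be}$*.

The vector field $D_{ca}-\partial_{ac}[\lambda_c]$ maps coordinates of $p$ to linear forms in $p$, and coordinates of $r$ to linear forms in $r$. It therefore preserves $\mathcal I$. Put

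$$\Delta_{ca}:=B_{ca}+\sum_{e\notin\{a,c\}}r_{ce}\cdot\frac{\partial}{\partial r_{ae}}.$$

Let $ab\prec ac$, and let $A$ be the Jacobian matrix of $g_{ab}$ with respect to $y_{ac}$. On $\Sigma$, formula (4) gives

$$\begin{aligned}
D_{ca}g_{ab}&=A\lambda_c+h_{bc}-\Delta_{ca}h_{ab}+O(\|r\|^{j+1}),\\
D_{ac}g_{ab}&=A\lambda_a-\Delta_{ac}h_{ab}+O(\|r\|^{j+1}).
\end{aligned} \tag{8}$$

By (5), both left-hand sides are $O(\|r\|^{j+1})$.

The first line shows that $A|_{p=0}\,\lambda_c=O(\|r\|^j)$. As $A|_{p=0}$ does not depend on $\lambda_c$, it is itself $O(\|r\|^j)$. Its last $n-2$ columns are $-\partial h_{ab}/\partial r_{ac}+O(\|r\|^j)$. Hence

$$h_{ab}\text{ does not depend on }r_{ac}. \tag{9}$$

On $\Sigma$ we now have

$$A=A_0+\sum_\omega A_\omega(h_\omega)+O(\|r\|^{j+1}).$$

Here $A_0$ is the term of degree $j$ of $A|_{p=0}$, the sum runs over the pairs $\omega$ that meet $\{a,b\}$, and $A_\omega$ is the derivative of $A$ with respect to $p_\omega$ at $R=0$. In this expression only $h_{bc}$ and $h_{ac}$ can depend on $\lambda_c$. The terms of degree $j$ in (8) therefore give

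$$h_{bc}+T(\lambda_c;h_{bc},h_{ac})=\Delta_{ca}h_{ab}, \tag{10}$$

$$T(\lambda_a;h_{bc},h_{ac})=\Delta_{ac}h_{ab}. \tag{11}$$

The map $T$ is linear in its first argument and affine in the remaining pair. Neither its coefficients nor the right-hand sides depend on $\lambda_c$. Statements (9)–(11) hold for any three distinct indices with $ab\prec ac$.

**Step 4: the higher-order terms vanish.** Let $ab$ be the first pair of the sweep, and let $c\notin\{a,b\}$. By (9), $h_{ab}$ depends only on $X,\lambda_a,\lambda_b,r_{ab}$.

Equations (10) and (11) also hold with $a$ and $b$ exchanged. The two versions of (10) form a system to which Lemma 1 applies, with $\phi=(\phi_1,\phi_2)=(h_{bc},h_{ac})$ regarded as a function of $\lambda_c$. Together with (11), the lemma gives

$$\phi_1(0)=\Delta_{ca}h_{ab},\qquad \phi_1'(0)\lambda_a=-\Delta_{ac}h_{ab}. \tag{12}$$

Since $h_{bc}$ does not depend on $\lambda_a$, neither do $\phi_1(0)$ and $\phi_1'(0)$. Now

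$$\Delta_{ca}h_{ab}=B_{ca}h_{ab}+r_{bc}\cdot\frac{\partial h_{ab}}{\partial r_{ab}},$$

and only the second term contains $r_{bc}$. That term is therefore independent of $\lambda_a$. Setting $r_{bc}=r_{ab}$ and using Euler's identity shows that $h_{ab}$ is independent of $\lambda_a$.

The second equation of (12) now says that the linear function $\lambda_a\mapsto\phi_1'(0)\lambda_a$ is constant on an open set. So $\phi_1'(0)=0$. Symmetrically, $h_{ab}$ is independent of $\lambda_b$, and $\phi_2'(0)=0$. Lemma 1 yields

$$h_{bc}=\Delta_{ca}h_{ab},\qquad h_{ac}=\Delta_{cb}h_{ab}. \tag{13}$$

In particular, $h_{ab},h_{bc},h_{ac}$ are all independent of $\lambda$.

After exchanging $a$ and $b$ if necessary, we have $cb\prec ca$. With the roles of $a$ and $c$ exchanged, (10) and (11) read

$$h_{ab}+\widetilde T(\lambda_a;h_{ab},h_{ac})=\Delta_{ac}h_{bc},\qquad \widetilde T(\lambda_c;h_{ab},h_{ac})=\Delta_{ca}h_{bc}.$$

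In the first equation, $\lambda_a$ occurs only as the linear argument of $\widetilde T$. Hence $\widetilde T(\,\cdot\,;h_{ab},h_{ac})=0$, and the second equation gives $\Delta_{ca}h_{bc}=0$. By (13),

$$\Delta_{ca}^2h_{ab}=0.$$

The part of this expression that is quadratic in $r_{bc}$ is the second derivative of $h_{ab}$ with respect to $r_{ab}$ in the direction $r_{bc}$. Setting $r_{bc}=r_{ab}$ gives $j(j-1)h_{ab}=0$. So $h_{ab}=0$, and by (13), $h_{ac}=h_{bc}=0$ for every $c$.

It remains to treat a pair $cd$ disjoint from $ab$. Name its indices so that $ad\prec ac$. Since $h_{ad}=h_{ac}=0$, equations (10) and (11), with $d$ in place of $b$, become

$$h_{cd}+T(\lambda_c;h_{cd},0)=0,\qquad T(\lambda_a;h_{cd},0)=0.$$

This system has the form (7) with right-hand side $0$, and $h_{cd}$ does not depend on $\lambda_a$. The argument of Step 1 gives $h_{cd}=0$.

**Conclusion.** By induction on $j$, we have $\nu=O(\|r\|^{k+1})$. Let $P$ be the constant map $y\mapsto p$. The vectors $P\lambda_a^0$ are pairwise linearly independent, because $W_{ab}[\lambda_a,\lambda_b]$ is invertible. At $\widehat X(C)$ we have $Py_{ab}=O(\delta^{k+1})$ for all $a\neq b$.

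The map $X\mapsto(Py_{ab})_{a<b}$ on $\mathcal{OB}(m)$ is a local diffeomorphism, uniformly in $C$, and it vanishes at $X_P(C)$. This proves part 1.

In part 2, (5) holds for every $k$, and $\nu$ is analytic. All its Taylor coefficients in $r$ vanish, so $\nu=0$. ∎

## 4 Applications in Signal Separation

### 4.1 The off-norm and the price of quadratic convergence

The cost function in [5] is the off-norm $f=\frac12\sum_{a<b}\|y_{ab}\|^2$. Its derivative with respect to $z_{ab}$ is $\langle\lambda_a,y_{ab}\rangle+O(\|R\|^2)$. At an exact diagonalizer its Hessian is block diagonal, and the blocks are the Gram matrices of $\lambda_a,\lambda_b$. Its Newton rule is therefore a consistent pivot rule, with

$$W_{ab}=[\lambda_a,\lambda_b]^+,\qquad K_{ab}=\{\lambda_a,\lambda_b\}^\perp, \tag{14}$$

where $^+$ denotes the pseudoinverse.

Let $X_f(C)$ be the local minimizer of $f$. We call a rule *least-squares accurate* if $\widehat X(C)-X_f(C)=O(\delta^2)$. Such a rule has the same spaces $K_{ab}$ as in (14), and these are not constant. By Steps 1 and 2 above, **no consistent, least-squares accurate pivot rule has $S=O(\delta^2)$**. In this class, the contraction factor $O(\delta)$ of the Newton rule is of optimal order.

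Consider now data $C+\varepsilon E$, where $C$ is exact with diagonalizer $X^*$ and diagonal vectors $\lambda_a$. Put $\eta_{ab}=(x_a^{*\top}E_ix_b^*)_{i=1}^n$. By (6), the limit of a consistent pivot rule is

$$\widehat X=\mu_{X^*}\big(\varepsilon Z+O(\varepsilon^2)\big),\qquad (z_{ab},z_{ba})^\top=-W_{ab}\eta_{ab}, \tag{15}$$

where $W_{ab}$ is the linear part of the original, unnormalized rule.

*Remark 2.* This confirms the linear convergence observed in [5]. At $X_f$, the Hessian entry for $z_{ab},z_{ac}$ is $\langle\lambda_a,y_{bc}\rangle+O(\|R\|^2)$. By (15), $y_{bc}$ equals, up to $O(\varepsilon^2)$, the orthogonal projection of $\varepsilon\eta_{bc}$ onto $\{\lambda_b,\lambda_c\}^\perp$. If some three of the $\lambda_a$ are linearly independent, then one such entry has exact order $\varepsilon$ for almost every $E$. Now $\det J=\det(I+G)$, where $G=H_0^{-1/2}(H-H_0)H_0^{-1/2}$ is symmetric and traceless, so $\det J=1-\frac12\|G\|_F^2+O(\|G\|^3)$. By (2), $\rho(S)\ge c\,\varepsilon^2$ for some $c>0$ and all small $\varepsilon\ne0$.

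We call the noise *white* if each $\eta_{ab}$, $a\ne b$, has mean zero and covariance $I_n$. The *first-order mean squared error* is then

$$\operatorname{mse}:=\mathbb E\|Z\|_F^2=\sum_{a<b}\|W_{ab}\|_F^2.$$

**Corollary 2.** *Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $[\lambda_1,\dots,\lambda_m]$. Under white noise, every consistent pivot rule with $S=O(\delta^2)$ near $C^0$, and in particular every one that converges quadratically for all data near $C^0$, satisfies*

$$\operatorname{mse}\ \ge\ \frac{m^2(m^2-1)}{3(\sigma_1^2+\sigma_2^2)}.$$

*If the $\lambda_a$ are orthonormal, this is $m(m+1)/6$ times the value for the off-norm minimizer, and equality holds for a suitable pencil.*

*Proof.* By Theorem 2, we may assume that the rule is (3), and that $P$ has orthonormal rows. Write $P\lambda_a=\pm\varrho_a(\cos\theta_a,\sin\theta_a)^\top$. Relabel so that $\theta_1<\dots<\theta_m<\theta_1+\pi$, and set $\theta_{a+m}=\theta_a+\pi$. Then $\sum_a\varrho_a^2\le\sigma_1^2+\sigma_2^2$, and

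$$\operatorname{mse}=\sum_a\frac{s_a}{\varrho_a^2}\ \ge\ \frac{\big(\sum_a\sqrt{s_a}\big)^2}{\sigma_1^2+\sigma_2^2},\qquad s_a:=\sum_{j=1}^{m-1}\csc^2(\theta_{a+j}-\theta_a).$$

Let $\tau:=\sum_{j=1}^{m-1}\csc^2(j\pi/m)=(m^2-1)/3$. The mean of $\theta_{a+j}-\theta_a$ over $a$ is $j\pi/m$. The Cauchy–Schwarz inequality and the convexity of $\csc$ on $(0,\pi)$ give

$$\sqrt\tau\sum_a\sqrt{s_a}\ \ge\ \sum_j\csc\frac{j\pi}m\sum_a\csc(\theta_{a+j}-\theta_a)\ \ge\ m\tau.$$

This proves the bound.

For orthonormal $\lambda_a$, (14) gives $\operatorname{mse}=m(m-1)$ for the off-norm. Equality holds in the bound for $P=\sqrt{2/m}\,\sum_a\big(\cos\frac{a\pi}m,\sin\frac{a\pi}m\big)^\top\lambda_a^\top$. ∎

### 4.2 Rules that also read the diagonals

The proof of Theorem 2 relies on $\lambda_c$ being hidden from the step at $ab$. An *extended rule* is defined like a pivot rule, except that $g_{ab}$ may also depend on all of $\lambda_1,\dots,\lambda_m$. This covers, for example, off-norms whose weights depend on the diagonal entries. At least-squares accuracy, the additional information gains exactly one order.

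**Theorem 3.** *Let $m\ge5$, and let any four of the $\lambda_a^0$ be linearly independent. There is a consistent, least-squares accurate extended rule with $S=O(\delta^2)$ for every ordering. No such rule has $S=O(\delta^3)$ near $C^0$ for any ordering.*

*Proof.* Let $(w_{ab},w_{ba})^\top:=[\lambda_a,\lambda_b]^+y_{ab}$. The equations $w=0$ are the fixed-point equations of the FFDiag method [12]. Define

$$g_{ab}:=[\lambda_a,\lambda_b]^+\Big(y_{ab}-\sum_{c\notin\{a,b\}}(w_{ca}y_{bc}+w_{cb}y_{ac})\Big).$$

This rule vanishes on the set $\{w=0\}$, which is invariant under column scaling. We may therefore compute $J$ on this set with the fields (4).

These fields change $\lambda$ by $O(\|R\|)$. Moreover, $D_{cd}w_{cd}=1+O(\|R\|)$, and $D_{cd}$ changes every other component of $w$ by $O(\|R\|)$. So the sum cancels the terms $D_{ca}y_{ab}=y_{bc}$ and $D_{cb}y_{ab}=y_{ac}$, and $J=I+O(\|R\|^2)$. The rule is thus consistent, with $S=O(\delta^2)$. Its linear part is (14), so it is least-squares accurate.

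For the second claim, suppose that $S=O(\delta^3)$. Let $ab$ be the first pair of the sweep, and put $g:=g_{ab}$. Then (5) holds with $k=2$.

By least-squares accuracy, the tangent space of $\Sigma$ at $R=0$, for fixed $(X,\lambda)$, is $\bigoplus K_{cd}$ with $K_{cd}=\{\lambda_c,\lambda_d\}^\perp$. The linear part of $g$ vanishes on this space. By consistency, it also vanishes on $y_{cd}\in\operatorname{span}(\lambda_c,\lambda_d)$ for $cd\neq ab$. After a left multiplication we may therefore assume that

$$g=Wy_{ab}+O(\|R\|^2),\qquad W=[\lambda_a,\lambda_b]^\top.$$

All further indices lie outside $\{a,b\}$. Put $q_{cd}(u,v):=\partial_{ac}[u]\partial_{bd}[v]g$ at $R=0$, and write $\mathbf 1$ for an indicator. As in Step 1, the first-order terms of $D_{ac}g$ and $D_{ca}g$ give

$$q_{cd}(\lambda_a,v)=0,\qquad q_{cd}(\lambda_c,v)=-\mathbf 1_{c=d}\,Wv\qquad(v\in K_{bd}). \tag{16}$$

For $c\ne d$, formula (4) gives

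$$D_{cd}g=B_{cd}g+\partial_{ad}[y_{ac}]g+\partial_{bd}[y_{bc}]g+O(\|R\|^3).$$

This is $O(\|R\|^2)$ everywhere and $O(\|R\|^3)$ on $\Sigma$. So its quadratic part vanishes on the tangent space. The terms bilinear in $y_{ae}=u\in K_{ae}$ and $y_{be'}=v\in K_{be'}$ yield

$$B_{cd}\,q_{ee'}(u,v)=-\mathbf 1_{e=c}\,q_{de'}(u,v)-\mathbf 1_{e'=c}\,q_{ed}(u,v). \tag{17}$$

The spaces $K$ do not depend on $X$, so we may differentiate (16) and (17) with respect to $X$.

Take distinct $c,d,e$. Choose $u\in K_{ac}$ with $\langle u,\lambda_d\rangle\ne0$, and $v\in K_{bd}\cap K_{be}$ with $\langle v,\lambda_a\rangle\ne0$. Both choices are possible by the independence assumption. Write $u=u'+\alpha\lambda_d+\beta\lambda_a$ with $u'\in K_{ad}$. Since $u\perp\lambda_a$ and $u\not\perp\lambda_d$, we have $\alpha\ne0$. By (16) and (17),

$$\begin{aligned}
B_{cd}B_{ed}\,q_{ce}(u,v)&=-B_{cd}\,q_{cd}(u,v)=q_{dd}(u,v)=q_{dd}(u',v)-\alpha Wv,\\
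B_{ed}B_{cd}\,q_{ce}(u,v)&=-B_{ed}\,q_{de}(u,v)=-B_{ed}\,q_{de}(u',v)=q_{dd}(u',v).
\end{aligned}$$

The fields $B_{cd}$ and $B_{ed}$ commute. Hence $\alpha Wv=0$, which contradicts the choice of $u$ and $v$. ∎

*Remark 3.* Our results are local, and they concern cyclic iterations without memory. They do not exclude two-stage schemes that refine a pencil solution, as in [10]. For pivot rules that are not Newton rules of a cost function, we have not decided whether a nonzero nilpotent $S$ can give R-superlinear convergence to a limit other than a pencil solution.

The non-unitary setting is essential. On the orthogonal group, Jacobi's method for $\sum_iC_i^2$ needs only the vectors $C_ix_a$ and $C_ix_b$. It converges locally quadratically whenever this matrix has simple eigenvalues, and its limit depends on all the $C_i$.
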